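# Strong Convergence and Optimal Residual Bounds without Projections for Finitely Many Strict Pseudocontractions and Inverse Strongly Monotone Variational Inequalities in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaut (2024) proved that a subgradient extragradient iteration converges strongly to the nearest common solution of finitely many nonexpansive fixed point problems and inverse strongly monotone variational inequalities. That iteration projects twice onto the feasible set $C$ in every step. Here the same point is obtained by minimizing only linear functions over $C$, or over bounded truncations of $C$ if it is unbounded. Strong convergence is proved for demiclosed demicontractions, provided that the number of linear minimizations per step grows. For bounded $C$, this growth may be arbitrarily slow, and monotone Lipschitzian variational inequalities may be added. For strict pseudocontractions and inverse strongly monotone mappings, the residual of every constraint at the feasible output is then $o(n^{-1/2})$. For the same class, with $C$ of diameter $M$ and a solution at distance $R$, the squared residual after $n$ steps and $L$ regularly distributed linear minimizations is $O(R^2/n+M^2/L)$. In infinite dimensions, and for $2R\le M\le 2R\sqrt L$, no deterministic method improves this bound by more than a constant factor. The first term cannot be improved even with exact projections.

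## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. The fixed point set of $S:H\to H$ is written $F(S)$.

**Definition 1.** Let $S,D:H\to H$, $\kappa\in[0,1)$ and $\eta>0$.

(i) $S$ is *$\kappa$-strictly pseudocontractive* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in H.\tag{1}$$
For $\kappa=0$, $S$ is *nonexpansive*.

(ii) $S$ is *$\kappa$-demicontractive* if $F(S)\ne\emptyset$ and (1) holds for $x\in H$ and $y\in F(S)$.

(iii) $S$ is *demiclosed* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$.

(iv) $D$ is *$\eta$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\eta\|Dx-Dy\|^2$ for all $x,y\in H$. For $\eta=1$, $D$ is *firmly nonexpansive*.

The variational inequality for $D$ on $C$ has the solution set
$$VI(C,D)=\{x\in C:\langle Dx,z-x\rangle\ge0\ \ \forall z\in C\}.$$

Korpelevich's extragradient method [2] solves monotone Lipschitzian problems with two projections onto $C$ per step. Since these can be expensive, Censor, Gibali and Reich [3] replaced one of them by a projection onto a half-space. Kraikaew and Saejung [4] obtained strong convergence by adding Halpern's anchor [5]. Maingé [6] treated a monotone variational inequality together with a demiclosed demicontraction. Kheawborisut and Kangtunyakarn [7] handled several inverse strongly monotone mappings through their convex combination.

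In 2024, Suwannaut [1] combined the last method with a $K$-mapping and a second projected step. The problem is to find the point nearest to a given $u\in H$ in
$$\Omega=\bigcap_{i=1}^{N}F(S_i)\cap\bigcap_{j=1}^{\bar N}VI(C,D_j).\tag{2}$$
We have merged the two families of variational inequalities in [1], and we read the unions printed there as intersections. Theorem 12 of [1] asserts strong convergence to $P_\Omega u$ when $\Omega\neq\emptyset$, the $D_j$ are inverse strongly monotone, and the $S_i$ are demicontractions with Lipschitz constants at most $1$. Thus the $S_i$ are nonexpansive. Each step needs two projections onto $C$, and no rate is given.

For a single nonexpansive mapping, Halpern's iteration has residual $O(1/n)$, which is optimal [8, 9]. Rates for intersections of convex sets under Hölder error bounds appear in [10]. Projections can be avoided by outer approximation with half-spaces [11]; see also the recent projection-free method [12].

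A different way to avoid projections goes back to Frank and Wolfe [13]. One assumes a *linear minimization oracle*, which returns a minimizer of $\langle w,\cdot\rangle$ over the set. For nuclear norm balls and many polytopes, this is much cheaper than projecting [14]. For smooth convex minimization, $L$ oracle calls give an error $O(1/L)$, and the sliding method of Lan and Zhou [15] also minimizes the order of the number of gradient evaluations. For monotone mappings with a suitable representation, Juditsky and Nemirovski [16] obtain a gap $O(L^{-1/2})$. Other results use strong convexity or special sets [17], or approximate each projection by an inner loop [18].

Motivated by [1, 15], we introduce the following method. Let $S_i$ be $\kappa_i$-demicontractive and let $D_j$ be $\eta_j$-inverse strongly monotone. Choose positive weights with $\sum_ia_i=\sum_jb_j=1$, and put
$$G_i=\frac{1-\kappa_i}{2}(I-S_i),\qquad B_j=\eta_jD_j,\qquad G=\sum_ia_iG_i,\qquad B=\sum_jb_jB_j.$$

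Let $C_k\subseteq C$ be nonempty bounded closed convex sets such that every bounded subset of $C$ lies in $C_k$ for all large $k$. If $C$ is bounded, we always take $C_k=C$. Choose integers $T_k\ge1$ and set
$$\lambda_k=2k-1,\qquad \tau_{k,t}=k-1+\frac t{T_k},\qquad \omega_{k,t}=\tau_{k,t}^2-\tau_{k,t-1}^2,\qquad\theta_{k,t}=\frac{\omega_{k,t}}{\tau_{k,t}^2}.$$

Start from $x_1=u$ and $v_0=y_0=0$. In step $k\ge1$, put $g_k=Gx_k$ and $v_{k,0}=v_{k-1}$. For $t=1,\dots,T_k$, compute
$$\begin{cases}w_{k,t}=(1-\theta_{k,t})v_{k,t-1}+\theta_{k,t}Bx_k,\\[2pt] s_{k,t}\in\operatorname*{argmin}_{s\in C_k}\langle w_{k,t},s\rangle,\\[2pt] v_{k,t}=w_{k,t}+\theta_{k,t}(s_{k,t}-x_k).\end{cases}\tag{3}$$
Then put $v_k=v_{k,T_k}$ and
$$\begin{cases}f_k=g_k+Bx_k-\lambda_k^{-1}\sum_t\omega_{k,t}w_{k,t},\\[4pt] x_{k+1}=\dfrac2{2k+1}\,u+\dfrac{2k-1}{2k+1}\Big(x_k-\dfrac18f_k\Big),\\[8pt] y_k=k^{-2}\big((k-1)^2y_{k-1}+\sum_t\omega_{k,t}s_{k,t}\big).\end{cases}\tag{4}$$

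Step $k$ evaluates each mapping once and calls the oracle $T_k$ times. Only a fixed number of vectors is stored. The output $y_k$ belongs to $C$. Its accuracy is measured by
$$\operatorname{Res}(y)^2=\sum_ia_i\|G_iy\|^2+\sum_jb_j\|y-P_C(y-B_jy)\|^2.\tag{5}$$
This quantity vanishes exactly on $\Omega$ and controls each constraint separately. The method never computes it.

We prove that (3)–(4) converges strongly to $P_\Omega u$ when $(\operatorname{diam}C_k)^2/T_k\to0$, under weaker assumptions on the $S_i$ than those of [1]. For strict pseudocontractions and bounded $C$, we obtain a bound on (5) of optimal order in both the number of evaluations and the number of oracle calls. No error bound, constraint qualification or gradient structure is assumed. To our knowledge, this is new. So is the special case which extends the Frank–Wolfe order $O(1/L)$ to the gap of an arbitrary inverse strongly monotone variational inequality on a bounded set.

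Several ingredients come from earlier work. Evaluating at infeasible points while the oracle builds a separate feasible sequence is used for nonsmooth minimization in [19, 20]. In particular, Asgari and Neely [20] feed the accumulated difference of the two sequences to the oracle. The dual view of Frank–Wolfe steps is developed in [16, 21]. The averaging in Lemma 5 is related to the ergodic estimates of [22].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a^\pm=\max\{\pm a,0\}$. For a nonempty closed convex set $K$, the projection $z=P_Kx$ is characterized by $z\in K$ and $\langle x-z,y-z\rangle\le0$ for all $y\in K$. If $a,b>0$ and $(a+b)z=ax+by$, then
$$(a+b)\|z\|^2=a\|x\|^2+b\|y\|^2-a\|x-z\|^2-b\|y-z\|^2.\tag{6}$$

The following facts are standard; see [6, 23].

**Lemma 2.**

(i) *If $S$ is $\kappa$-demicontractive, then $F(S)$ is closed and convex, and $\Phi=\frac{1-\kappa}2(I-S)$ satisfies $\langle\Phi x,x-p\rangle\ge\|\Phi x\|^2$ for $x\in H$ and $p\in F(S)$.*

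(ii) *If $S$ is $\kappa$-strictly pseudocontractive, then $\Phi$ is firmly nonexpansive and $S$ is demiclosed.*

(iii) *If $A:H\to H$ is monotone and continuous, then $VI(C,A)=\{x\in C:\langle Az,z-x\rangle\ge0\ \forall z\in C\}$. In particular, this set is closed and convex.*

Since $\sum_t\omega_{k,t}=\lambda_k$ and $\sum_{k\le n}\lambda_k=n^2$, the formula
$$[\varphi]_n=\frac1{n^2}\sum_{k=1}^n\sum_{t=1}^{T_k}\omega_{k,t}\varphi_{k,t}$$
defines a weighted mean. We also apply it to quantities that do not depend on $t$. Thus $y_n=[s]_n\in C$. Put $\bar x_n=[x]_n$.

**Lemma 3.** *Let $\{x_k\}$ be bounded, let $m_k\ge0$ with $[m]_n\to0$, and let $Z$ be nonempty, closed and convex. Suppose that $x_{k_l}\rightharpoonup x$ and $m_{k_l}\to0$ imply $x\in Z$. Then every weak cluster point of $\{\bar x_n\}$ lies in $Z$.*

*Proof.* Let $z\notin Z$. Choose $h\in H$ and $c\in\mathbb R$ such that $\langle h,z\rangle>c$ and $\langle h,\cdot\rangle<c$ on $Z$. Put $J=\{k:\langle h,x_k\rangle\ge c\}$.

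By weak compactness and the hypothesis, there is $\gamma>0$ such that $m_k\ge\gamma$ for all but finitely many $k\in J$. Hence $n^{-2}\sum_{k\in J,\,k\le n}\lambda_k\to0$. Since $\{x_k\}$ is bounded, $\limsup_n\langle h,\bar x_n\rangle\le c$. So $z$ is not a weak cluster point. ∎

For the next two lemmas, fix $p\in\bigcap_jVI(C,D_j)$ and put $R=\|u-p\|$. For the sequences in (3)–(4), define
$$X_k=x_k-p,\qquad d_k=Bx_k-Bp,\qquad m_k=\langle g_k+d_k,X_k\rangle,$$
$$\delta_{k,t}=w_{k,t}-Bp,\qquad r_{k,t}=Bx_k-w_{k,t}=d_k-\delta_{k,t},$$
$$\alpha_{k,t}=\langle w_{k,t},p-s_{k,t}\rangle,\qquad\beta_{k,t}=\langle Bp,s_{k,t}-p\rangle,\qquad\pi_{k,t}=\alpha_{k,t}^++\beta_{k,t}.$$
Finally, let
$$\Delta_n=\|v_n-Bp\|^2+\Big[m+\tfrac34\|r\|^2+2\pi\Big]_n,\qquad \nu_k=\frac8{T_k}\max_t\|s_{k,t}-p\|^2+2\sum_t\omega_{k,t}\alpha_{k,t}^-.$$

We have $\beta_{k,t}\ge0$ because $s_{k,t}\in C$. If $p\in C_k$, the choice of $s_{k,t}$ gives $\alpha_{k,t}\ge0$. Therefore
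$$\nu_k\le\frac{8(\operatorname{diam}C_k)^2}{T_k}\qquad\text{whenever }p\in C_k.\tag{7}$$

**Lemma 4.** *Run (3)–(4) with any vectors $g_k$ satisfying $\langle g_k,X_k\rangle\ge\|g_k\|^2$. Then $m_k\ge\|g_k\|^2+\|d_k\|^2$, and for all $n\ge1$,*
$$\begin{aligned}8\lambda_{n+1}\|X_{n+1}\|^2+n^2\Delta_n&\le16R^2+\sum_{k=1}^n\big(32\langle u-p,X_{k+1}\rangle-8\|X_{k+1}\|^2+\nu_k\big)\\&\le48nR^2+\sum_{k=1}^n\nu_k.\end{aligned}\tag{8}$$
*Moreover,*
$$\|y_n-\bar x_n\|^2\le2\Delta_n,\qquad2\langle Bp,y_n-p\rangle\le\Delta_n,\qquad\|[f]_n\|\le\frac{24}n\|u-x_{n+1}\|.\tag{9}$$

*Proof.* The mapping $B$ is a convex combination of firmly nonexpansive mappings, so it is firmly nonexpansive. This gives the bound on $m_k$.

Consider one pass through (3), omitting the indices $k,t$ where possible. Since $r=(1-\theta)(Bx_k-v_{k,t-1})$ and $0<\theta\le1$,
$$\begin{aligned}\|\delta\|^2&=(1-\theta)\|v_{k,t-1}-Bp\|^2+\theta\|d_k\|^2-\theta(1-\theta)\|Bx_k-v_{k,t-1}\|^2\\&\le(1-\theta)\|v_{k,t-1}-Bp\|^2+\theta\big(\|d_k\|^2-\|r\|^2\big).\end{aligned}$$
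Also,
$$v_{k,t}-Bp=\delta+\theta(s-x_k),\qquad \langle\delta,s-x_k\rangle=-\pi+\alpha^--\langle\delta,X_k\rangle.$$
Expand $\|v_{k,t}-Bp\|^2$ and multiply by $\tau_{k,t}^2$. Using $\tau_{k,t}^2\theta=\omega$ and $\tau_{k,t}^2(1-\theta)=\tau_{k,t-1}^2$, we obtain
$$\begin{aligned}\tau_{k,t}^2\|v_{k,t}-Bp\|^2\le{}&\tau_{k,t-1}^2\|v_{k,t-1}-Bp\|^2+\omega\big(\|d_k\|^2-\|r\|^2-2\pi-2\langle\delta,X_k\rangle\big)\\&+2\omega\alpha^-+\omega\theta\|s-x_k\|^2.\end{aligned}$$

Since $\omega\le2\tau_{k,t}/T_k$, we have $\omega\theta\le4/T_k^2$. In addition, $\|s-x_k\|^2\le2\|s-p\|^2+2\|X_k\|^2$. Summation over $t$ gives
$$\begin{aligned}k^2\|v_k-Bp\|^2\le{}&(k-1)^2\|v_{k-1}-Bp\|^2+8\|X_k\|^2+\nu_k\\&+\sum_t\omega\big(\|d_k\|^2-\|r\|^2-2\pi-2\langle\delta,X_k\rangle\big).\end{aligned}\tag{10}$$

Next, (4) says that $\lambda_{k+1}X_{k+1}=2(u-p)+\lambda_k(X_k-f_k/8)$. By (6),
$$\lambda_{k+1}\|X_{k+1}\|^2\le\lambda_k\|X_k-f_k/8\|^2+4\langle u-p,X_{k+1}\rangle-2\|X_{k+1}\|^2.$$
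We have
$$\lambda_kf_k=\sum_t\omega(g_k+r)=\sum_t\omega(g_k+d_k-\delta),$$
and hence $\lambda_k\|f_k\|^2\le2\sum_t\omega(\|g_k\|^2+\|r\|^2)$. It follows that
$$\begin{aligned}8\lambda_{k+1}\|X_{k+1}\|^2\le{}&8\lambda_k\|X_k\|^2+32\langle u-p,X_{k+1}\rangle-16\|X_{k+1}\|^2\\&+\sum_t\omega\Big(-2m_k+2\langle\delta,X_k\rangle+\tfrac14\|g_k\|^2+\tfrac14\|r\|^2\Big).\end{aligned}\tag{11}$$

Add (10) and (11). The terms $\langle\delta,X_k\rangle$ cancel, and
$$-2m_k+\|d_k\|^2+\tfrac14\|g_k\|^2\le-m_k.$$
Sum over $k\le n$, using $\|X_1\|=R$ and $\sum_{k\le n}\|X_k\|^2\le R^2+\sum_{k\le n}\|X_{k+1}\|^2$. This gives the first inequality in (8). The second follows from $32R\xi-8\xi^2\le32R^2$ for all real $\xi$.

By (3),
$$\tau_{k,t}^2v_{k,t}=\tau_{k,t-1}^2v_{k,t-1}+\omega(Bx_k+s-x_k).$$
Thus $y_n-\bar x_n=(v_n-Bp)-[d]_n$. Since $\|[d]_n\|^2\le[m]_n$, the first bound in (9) follows. The second holds because $\langle Bp,y_n-p\rangle=[\beta]_n\le[\pi]_n$.

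Finally, $\lambda_{k+1}(x_{k+1}-u)=\lambda_k(x_k-u)-\lambda_kf_k/8$. Telescoping gives $n^2[f]_n=8(2n+1)(u-x_{n+1})$, which proves the third bound. ∎

Lemma 4 controls the mappings at the points $x_k$, which need not lie in $C$. The next lemma transfers this control to the feasible output.

**Lemma 5.** *Let each $S_i$ be $\kappa_i$-strictly pseudocontractive, let $p\in\Omega$, and let $g_k=Gx_k$. Then*
$$\operatorname{Res}(y_n)^2\le28\Delta_n+3\zeta_n,\qquad\text{where}\quad\zeta_n=\|[f]_n\|\,\|\bar x_n-p\|+\big[\langle w,s-y_n\rangle^+\big]_n.\tag{12}$$

*Proof.* Let $\Phi$ run through the mappings $G_i$ and $B_j-B_jp$, with weights $c_\Phi=a_i$ and $c_\Phi=b_j$, respectively. Each $\Phi$ is firmly nonexpansive and vanishes at $p$. Moreover, $\sum c_\Phi=2$ and $\sum c_\Phi\Phi x_k=g_k+d_k$. By Jensen's inequality and (9),
$$\sum c_\Phi\|[\Phi x]_n\|^2\le[m]_n\le\Delta_n,\qquad\sum c_\Phi\|\Phi y_n-\Phi\bar x_n\|^2\le4\Delta_n.\tag{13}$$

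Jensen's inequality and firm nonexpansiveness also give
$$\|\Phi\bar x_n-[\Phi x]_n\|^2\le\big[\langle\Phi x-\Phi\bar x_n,x-\bar x_n\rangle\big]_n=\big[\langle\Phi x,x-p\rangle\big]_n-\langle[\Phi x]_n,\bar x_n-p\rangle.$$
Since $[g+d]_n=[f]_n+[\delta]_n$, summation yields
$$\sum c_\Phi\|\Phi\bar x_n-[\Phi x]_n\|^2\le[m]_n-\langle[f]_n,\bar x_n-p\rangle+\langle[\delta]_n,p-y_n\rangle+\langle[\delta]_n,y_n-\bar x_n\rangle.$$

The third term on the right equals $[\alpha+\beta]_n+[\langle w,s-y_n\rangle]_n$. For the fourth, note that
$$\|[\delta]_n\|^2\le2[m]_n+2[\|r\|^2]_n\le\tfrac83\Delta_n,$$
so by (9) it is at most $3\Delta_n$. As $[m+\pi]_n\le\Delta_n$, we conclude that
$$\sum c_\Phi\|\Phi\bar x_n-[\Phi x]_n\|^2\le4\Delta_n+\zeta_n.$$
Together with (13) and $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$, this gives
$$\sum c_\Phi\|\Phi y_n\|^2\le27\Delta_n+3\zeta_n.\tag{14}$$

Now put $z_j=P_C(y_n-B_jy_n)$. Since $y_n\in C$ and $\langle B_jp,z_j-p\rangle\ge0$,
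$$\|y_n-z_j\|^2\le\langle B_jy_n,y_n-z_j\rangle\le\|B_jy_n-B_jp\|\,\|y_n-z_j\|+\langle B_jp,y_n-p\rangle.$$
Hence
$$\|y_n-z_j\|^2\le\|B_jy_n-B_jp\|^2+2\langle B_jp,y_n-p\rangle.$$
Multiply by $b_j$, sum over $j$, and apply (9) and (14). This proves (12). ∎

## 3. Strong Convergence Theorem

**Theorem 6.** *For $i=1,\dots,N$, let $S_i:H\to H$ be $\kappa_i$-demicontractive and demiclosed. For $j=1,\dots,\bar N$, let $D_j:H\to H$ be $\eta_j$-inverse strongly monotone. Assume that the set $\Omega$ in (2) is nonempty. Let $\{x_n\}$ and $\{y_n\}$ be generated by (3)–(4), and put $R=\|u-P_\Omega u\|$.*

(i) *If $(\operatorname{diam}C_k)^2/T_k\to0$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Omega u$.*

(ii) *If the condition in (i) holds and each $S_i$ is $\kappa_i$-strictly pseudocontractive, then $\operatorname{Res}(y_n)=o(n^{-1/2})$.*

(iii) *If each $S_i$ is $\kappa_i$-strictly pseudocontractive and $\operatorname{diam}C\le M<\infty$, then, for every choice of $\{T_k\}$ and every $n\ge1$,*
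$$\operatorname{Res}(y_n)^2\le320\left(\frac{6R^2}n+\frac{M^2}{n^2}\sum_{k=1}^n\frac1{T_k}\right).\tag{15}$$

*Proof.* By Lemma 2, $\Omega$ is closed and convex. Take $p=P_\Omega u$. Lemma 2(i) and convexity of the squared norm show that Lemma 4 applies. We also have
$$m_k\ge\sum_ia_i\|G_ix_k\|^2+\sum_jb_j\|B_jx_k-B_jp\|^2.\tag{16}$$

**(i)** Since $p\in C_k$ for large $k$, (7) gives $\nu_k\to0$. By (8), $\{x_n\}$ is bounded and $\Delta_n=O(1/n)$.

First, we show that all weak cluster points of $\{\bar x_n\}$ lie in $\Omega$. Put
$$Z=\bigcap_iF(S_i)\cap\bigcap_j\{x:B_jx=B_jp\}.$$
The set $\{x:B_jx=B_jp\}$ is the fixed point set of the nonexpansive mapping $x\mapsto x-B_jx+B_jp$. Thus $Z$ is closed and convex, and it contains $p$. By (16) and demiclosedness, the hypotheses of Lemma 3 hold.

Let $z$ be a weak cluster point of $\{\bar x_n\}$. Then $z\in Z$. By (9), $z$ is also a weak cluster point of $\{y_n\}$, so $z\in C$ and $\langle Bp,z-p\rangle\le0$. Each number $\langle B_jp,z-p\rangle$ is nonnegative, and therefore each is zero. For $s\in C$,
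$$\langle B_jz,s-z\rangle=\langle B_jp,s-p\rangle\ge0.$$
Hence $z\in\Omega$. By the characterization of $P_\Omega u$, it follows that
$$h_n:=\langle u-p,\bar x_n-p\rangle^+\to0.$$

Next, we pass to the unweighted sum in (8). Summation by parts gives
$$\sum_{k=1}^nX_k=\frac{n^2}{2n-1}(\bar x_n-p)+\sum_{k=1}^{n-1}\frac{2k^2}{4k^2-1}(\bar x_k-p).$$
Consequently,
$$\sum_{k=1}^n\langle u-p,X_k\rangle\le nh_n+\sum_{k<n}h_k=o(n).$$
Use this bound, with $n+1$ in place of $n$, in the first inequality of (8). Since $\nu_k\to0$, we obtain
$$8(2n+1)\|x_{n+1}-p\|^2+n^2\Delta_n=o(n).\tag{17}$$
Thus $x_n\to p$. Then $\bar x_n\to p$, and $y_n\to p$ by (9).

**(ii)** By (17), $\Delta_n=o(1/n)$. By (9) and part (i), $\|[f]_n\|\,\|\bar x_n-p\|=o(1/n)$.

The set $\{y_n:n\ge1\}$ is a bounded subset of $C$. Hence there is $k_1$ such that it lies in $C_k$ for all $k\ge k_1$. For these $k$ and all $t,n$, we have $\langle w_{k,t},s_{k,t}-y_n\rangle\le0$. The finitely many terms with $k<k_1$ are bounded uniformly in $n$, so $[\langle w,s-y_n\rangle^+]_n=O(n^{-2})$. Lemma 5 now gives the claim.

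**(iii)** Here $C_k=C$, so the last term of $\zeta_n$ vanishes. Put
$$\Gamma_n=48nR^2+8M^2\sum_{k\le n}T_k^{-1}.$$
This sequence is nondecreasing. By (7) and (8), $\Delta_n\le\Gamma_n/n^2$, and $8\lambda_k\|X_k\|^2\le\Gamma_n$ for $1\le k\le n+1$. Hence
$$\|\bar x_n-p\|^2\le\frac{\Gamma_n}{8n},\qquad\|u-x_{n+1}\|\le R+\|X_{n+1}\|\le\Big(\frac1{\sqrt{48}}+\frac14\Big)\sqrt{\frac{\Gamma_n}n}\le\frac25\sqrt{\frac{\Gamma_n}n}.\tag{18}$$
By (9), $\zeta_n\le4\Gamma_n/n^2$. Lemma 5 gives $\operatorname{Res}(y_n)^2\le40\Gamma_n/n^2$, which is (15). ∎

**Remark 7.** Every problem covered by [1, Theorem 12] satisfies the assumptions of Theorem 6(i) and (ii), with $\kappa_i=0$ and suitable $C_k,T_k$. For unbounded $C$, the practical saving depends on whether the truncations $C_k$ have cheap oracles.

For bounded $C$, let $L_n=\sum_{k\le n}T_k$ be the number of oracle calls. Call the schedule *regular* if $T_k=\lceil t_k\rceil$, where $t_k\ge1$ is nondecreasing and $t_k/\sqrt k$ is nonincreasing. In this case $\sum_{k\le n}T_k^{-1}\le2n/t_n$ and $L_n\le2nt_n$. So (15) gives
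$$\operatorname{Res}(y_n)^2\le1920\Big(\frac{R^2}n+\frac{M^2}{L_n}\Big).\tag{19}$$
Constant schedules are regular. There are also regular schedules tending to infinity as slowly as desired, and these give both (19) and strong convergence.

For a single variational inequality, the gap has the order that is classical for smooth convex minimization.

**Corollary 8.** *Let $D:H\to H$ be $\eta$-inverse strongly monotone, let $\operatorname{diam}C\le M<\infty$, and let $u\in C$. Run (3)–(4) with $G=0$, $B=\eta D$ and $T_k=1$. Then*
$$\sup_{z\in C}\langle Dz,y_n-z\rangle\le\frac{240M^2}{\eta n}.$$

*Proof.* Since $C$ is bounded, the nonexpansive mapping $P_C(I-B)$ has a fixed point. Thus $\Omega=VI(C,D)\ne\emptyset$. Take $p=P_\Omega u$, so that $R\le M$.

Put $\bar B=[Bx]_n=Bp+[d]_n$. For $z\in C$, firm nonexpansiveness and Young's inequality give
$$\langle Bz,\bar x_n-z\rangle\le[\langle Bx,x-z\rangle]_n-\|\bar B-Bz\|^2,$$
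$$\langle Bz,y_n-\bar x_n\rangle\le\langle\bar B,y_n-\bar x_n\rangle+\|\bar B-Bz\|^2+\tfrac14\|y_n-\bar x_n\|^2.$$
Moreover,
$$[\langle Bx,x-z\rangle]_n=[m]_n+\langle Bp,\bar x_n-p\rangle+\langle\bar B,p-z\rangle.$$
We have $\bar B=[f]_n+[w]_n$, and $\langle w_{k,t},p-z\rangle\le\alpha_{k,t}$ by the choice of $s_{k,t}$. Adding these estimates and using (9), we obtain
$$\begin{aligned}\langle Bz,y_n-z\rangle&\le[m+\pi]_n+\langle[d]_n,y_n-\bar x_n\rangle+\tfrac14\|y_n-\bar x_n\|^2+M\|[f]_n\|\\&\le3\Delta_n+M\|[f]_n\|.\end{aligned}$$
Here $\Gamma_n\le56nM^2$. Therefore $3\Delta_n\le168M^2/n$, while (9) and (18) give $\|[f]_n\|\le72M/n$. ∎

Variational inequalities that are only monotone and Lipschitzian can be added to the convergence statement. We use the separating half-space of Solodov and Tseng [24], shifted by an amount that the oracle computes.

Let $\operatorname{diam}C\le M<\infty$. Let $A:H\to H$ be monotone and Lipschitzian, scaled so that its Lipschitz constant is at most $1/2$. In step $k$, put $q_k=x_k-Ax_k$. Apply $T_k$ classical Frank–Wolfe steps to $\frac12\|\cdot-q_k\|^2$, starting anywhere in $C$. The objective error is then at most $2M^2/(T_k+2)$ by [14, Theorem 1], whose proof applies unchanged to bounded closed convex subsets of $H$. By strong convexity, the resulting point $z_k\in C$ satisfies
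$$\|z_k-P_Cq_k\|\le\frac{2M}{\sqrt{T_k+2}}.\tag{20}$$
One more oracle call gives $\gamma_k=\max_{s\in C}\langle q_k-z_k,s-z_k\rangle\ge0$. Define
$$c_k=q_k-z_k+Az_k,\qquad Q_k=\{x:\langle c_k,x-z_k\rangle\le\gamma_k\},\qquad g_k^A=x_k-P_{Q_k}x_k.$$
The set $Q_k$ is a half-space or all of $H$, so $g_k^A$ is explicit.

**Corollary 9.** *Let $S_i$ and $D_j$ be as in Theorem 6, let $C$ be bounded, and let $T_k\to\infty$. Let $A_1,\dots,A_J:H\to H$ be monotone and Lipschitzian, scaled as above. Assume that $\Omega'=\Omega\cap\bigcap_lVI(C,A_l)\ne\emptyset$. If (3)–(4) is run with*
$$g_k=\frac1{J+1}\Big(Gx_k+\sum_{l=1}^Jg_k^{A_l}\Big),$$
*then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\Omega'}u$.*

*Proof.* Let $p=P_{\Omega'}u$, and let $A$ be one of the $A_l$. Monotonicity gives $\langle Az_k,p-z_k\rangle\le0$, so $p\in Q_k$. Thus $\langle g_k^A,X_k\rangle\ge\|g_k^A\|^2$. Hence Lemma 4 applies, $\{x_k\}$ is bounded, and
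$$m_k\ge\frac1{J+1}\Big(\sum_ia_i\|G_ix_k\|^2+\sum_l\|g_k^{A_l}\|^2\Big)+\sum_jb_j\|B_jx_k-B_jp\|^2.$$

By the characterization of $P_Cq_k$ and (20),
$$\gamma_k\le\big(\|q_k-P_Cq_k\|+M\big)\|z_k-P_Cq_k\|\to0.$$
Since $c_k=(x_k-z_k)-(Ax_k-Az_k)$ and $x_k-g_k^A\in Q_k$,
$$\tfrac12\|x_k-z_k\|^2\le\langle c_k,x_k-z_k\rangle\le\gamma_k+\|c_k\|\,\|g_k^A\|.$$

Suppose that $x_k\rightharpoonup x$ and $m_k\to0$ along a subsequence. Along it, $x_k-z_k\to0$ and $c_k\to0$, so $x\in C$. For $s\in C$,
$$\langle As,s-z_k\rangle\ge\langle Az_k,s-z_k\rangle\ge-M\|c_k\|-\gamma_k.$$
Passing to the limit and using Lemma 2(iii), we get $x\in VI(C,A)$.

Lemma 3 therefore applies to $Z\cap\bigcap_lVI(C,A_l)$. The rest of the proof of Theorem 6(i) holds verbatim with $\Omega'$ in place of $\Omega$. ∎

## 4. Examples

Two examples, both solved exactly, show that (19) has the optimal order.

Let $H$ be infinite-dimensional, $u=0$, $N=\bar N=1$, $\kappa_1=0$ and $\eta_1=1$. Fix integers $n,L\ge1$ and numbers with $0<2R\le M\le2R\sqrt L$. Consider any deterministic method that evaluates the mappings at most $n$ times, calls the oracle at most $L$ times, and returns a point $z\in H$. Its queries may be arbitrary and adaptive. By adding dummy queries, we may assume that both budgets are used in full.

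The constructions use the resisting oracle technique of Nemirovski and Yudin [25]. The second adapts the familiar simplex example [14].

**Example 1.** Fix a unit vector $e$. Let $D_1=0$ and
$$C=\{x:\langle x,e\rangle=0,\ \|x\|\le R\}.$$
The method may know $C$ and project onto it freely. There is a nonexpansive mapping $S_1$ with a fixed point in $C$ for which
$$\operatorname{Res}(z)^2\ge\frac{R^2}{5(n+1)}.$$

*Solution.* Let $z_1,\dots,z_n$ be the points at which $S_1$ is evaluated, and put $z_{n+1}=z$. Once $z_k$ is known, choose a unit vector $e_k$ orthogonal to $e,e_1,\dots,e_{k-1}$ and to $z_1,\dots,z_k$. Put $e_{n+2}=e$ and $a=R/\sqrt{n+1}$, and define
$$S_1x=a(e_1-e)+\sum_{j=1}^{n+1}\langle x,e_j\rangle e_{j+1}.$$
Since $\langle z_k,e_j\rangle=0$ for $k\le j\le n+1$, the value $S_1z_k$ involves only $e,e_1,\dots,e_k$. So the construction is consistent with the answers already given.

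The mapping $S_1$ is nonexpansive by Bessel's inequality. It fixes $p=a\sum_{j=1}^{n+1}e_j$, which lies in $C$. Put $\xi=\langle z,e\rangle$. Since $\langle S_1z,e\rangle=-a$,
$$\operatorname{Res}(z)^2=\tfrac14\|z-S_1z\|^2+\|z-P_Cz\|^2\ge\tfrac14(\xi+a)^2+\xi^2\ge\frac{a^2}5.\qquad∎$$

**Example 2.** Let $S_1=D_1=I$, both known to the method. There is a simplex $C$ of diameter $M$, with $\|P_\Omega0\|\le R$, and an exact oracle for it, for which
$$\operatorname{Res}(z)^2\ge\frac{M^2}{8L}.$$

*Solution.* Put $h=M/\sqrt2$. When the $k$th direction $w_k$ is submitted, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $w_1,\dots,w_k$. Return the minimizer of $\langle w_k,\cdot\rangle$ of least index among $he_1,\dots,he_k$.

After $z$ is returned, choose orthonormal vectors $e_{L+1},\dots,e_{2L}$ orthogonal to $z$ and to all previous $e_k,w_k$. Let
$$C=\operatorname{conv}\{he_1,\dots,he_{2L}\}.$$
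Since $\langle w_k,e_j\rangle=0$ for $j\ge k$, every answer was a minimizer over $C$.

The only solution is $p=P_C0=\frac h{2L}\sum_je_j$, and $\|p\|^2=M^2/(4L)\le R^2$. The last $L$ coordinates give
$$\operatorname{Res}(z)^2=\|z-p\|^2\ge L\Big(\frac h{2L}\Big)^2=\frac{M^2}{8L}.\qquad∎$$

Taking whichever example gives the larger bound proves the following.

**Theorem 10.** *Let $H$ be infinite-dimensional, $n,L\ge1$, and $0<2R\le M\le2R\sqrt L$. For every deterministic method using at most $n$ evaluations and $L$ oracle calls, there is a problem (2) with one nonexpansive mapping, one inverse strongly monotone mapping, $\operatorname{diam}C\le M$ and $\|u-P_\Omega u\|\le R$, on which its output $z$ satisfies*
$$\operatorname{Res}(z)^2\ge\frac1{20}\Big(\frac{R^2}n+\frac{M^2}L\Big).$$

Example 1 also shows that the residual bound $O(1/n)$ for one nonexpansive mapping [8, 9] does not survive the addition of a single known convex constraint.

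## 5. Conclusion

The nearest common solution in [1, Theorem 12] can be computed with linear minimizations in place of all projections onto $C$. For strong convergence, demiclosedness replaces the Lipschitz condition on the demicontractions. On bounded sets, monotone Lipschitzian variational inequalities are also allowed. For strict pseudocontractions and inverse strongly monotone mappings on a bounded set, the bound (19) matches Theorem 10 up to an absolute constant. In particular, exact projections would not reduce the worst-case order of the number of evaluations.

No rate is claimed for general demicontractions or for merely monotone mappings. With constant $T_k$, the residual bound holds, but we have not proved strong convergence. The numerical constants and the dependence of the individual residuals on the number of constraints have not been optimized.

## Data Availability

The results are theoretical and involve no data sets.
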